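# Fused Gromov–Wasserstein with Feature Selection: Predicting Ridge Alternating Minimization Is PSPACE-Hard with Three Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-selected fused Gromov–Wasserstein (fsFGW) distances are computed by alternating between a transport plan and a vector of suppression weights. Lee, Yu, Li and Clark observe convergence in 2–8 iterations and give a sublinear rate for the Ridge penalty. We prove worst-case lower bounds for this algorithm, with squared feature costs, a supplied penalty parameter, and iteration to an exact fixed point.

Suppose first that the structure term is switched off, so that every transport update is a linear program. With Ridge and nonuniform node masses, two features force $2^{\Omega(n)}$ iterations on $n$ nodes. With three features, deciding which of two features receives the larger final weight is PSPACE-complete. With two features, predicting the output is NP-hard but lies in $\mathrm P^{\mathrm{NP}}$, so three is the exact threshold unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$. With Lasso, uniform masses and $d$ features, the algorithm can take $2^{d-3}$ iterations, against an upper bound of $2^d$. After rescaling the features, the lower bounds hold for arbitrary structure matrices and every trade-off $\alpha<1$.

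## 1 Introduction

The Gromov–Wasserstein (GW) distance [2] compares objects through their internal geometry, and the fused distance (FGW) [3] adds a cost for mismatched node features. Lee, Yu, Li and Clark [1] recently introduced fsFGW, in which each feature can be suppressed at a price. Their algorithm starts from classical FGW and alternates a transport update with a closed-form weight update. The final weights are read as an explanation of how the two objects differ.

The analysis of this algorithm lags far behind its observed speed. Most runs in [1] finish in 2–8 iterations, while the only rate given there is the $O(1/\sqrt t)$ bound for conditional gradient [4]. One might attribute the gap to the non-convex GW term, or to a large number of features, and expect a polynomial iteration bound once both are removed.

We show that **no such bound exists**. Throughout, feature costs are squared as in the experiments of [1], the penalty parameter is part of the input, and the algorithm runs to an exact fixed point. With the structure term switched off, we prove the following (Section 4).

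**(1) Ridge with three features.** For node masses given in binary, deciding whether the algorithm returns $w_1<w_2$ is PSPACE-complete. Deciding whether the *global* optimum is below a threshold is in NP in this setting. The heuristic is therefore harder to predict than the optimum it is meant to approximate, unless $\mathrm{NP}=\mathrm{PSPACE}$.

**(2) Ridge with two features.** Again with nonuniform masses, the algorithm can take $2^{\Omega(n)}$ iterations. Predicting its output is NP-hard and in $\mathrm P^{\mathrm{NP}}$. With one feature it stops within two iterations.

**(3) Lasso.** The worst-case number of iterations with $d$ features is $\Theta(2^d)$, already for uniform masses on $O(d^2)$ nodes.

The main tool is a simulation theorem (Section 3): weighted point clouds in $\mathbb R^3$ can make the Ridge weights follow the gradient map of a programmable convex function on the plane.

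Exponential runs are known for successive shortest paths [5] and for $k$-means in the plane [8]. The lower bound of [7] for iterative closest point is polynomial in each fixed dimension. PSPACE-completeness is known for the simplex method [9] and for $k$-means [10]. There the state is a basis or a list of centers, with more and more entries as the input grows. Here the state is three numbers. Recent NP-hardness results for GW [11, 12] concern the global optimum of the structure term, which our instances do not need.

The closest work technically is that of Disser and Skutella [6]. Our staircase is a dual form of their counting gadget, and our NP-hardness proof borrows their use of two oppositely perturbed copies. We add the realization by squared distances in two or three coordinates, and the feedback through a general Boolean circuit that yields PSPACE-hardness.

## 2 Background and Motivation: Alternating Minimization for fsFGW

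We recall the algorithm of [1] and record the elementary upper bounds.

### 2.1 The Objective and the Algorithm

The two objects have $n$ and $m$ nodes, structure matrices $\mathbf C^X,\mathbf C^Y$, probability vectors $\mathbf a,\mathbf b$, and features $x_i,y_j\in\mathbb R^d$. For a plan $\mathbf T\ge0$ with marginals $\mathbf a,\mathbf b$, put
$$s_r(\mathbf T)=\sum_{i,j}T_{ij}(x_{ir}-y_{jr})^2,\qquad \mathrm{GW}(\mathbf T)=\sum_{i,i',j,j'}(C^X_{ii'}-C^Y_{jj'})^2T_{ij}T_{i'j'}.$$
The fsFGW problem minimizes
$$F(\mathbf T,\mathbf w)=(1-\alpha)\langle\mathbf 1-\mathbf w,\mathbf s(\mathbf T)\rangle+\alpha\,\mathrm{GW}(\mathbf T)+\lambda R(\mathbf w)$$
over plans and $\mathbf w\in[0,1]^d$. Here $R=\|\mathbf w\|_1$ (Lasso) or $R=\frac12\|\mathbf w\|_2^2$ (Ridge).

The algorithm [1, Section 5] sets $\mathbf w^0=\mathbf 0$. Iteration $k=0,1,\dots$ computes a minimizer $\mathbf T^k$ of $F(\cdot,\mathbf w^k)$ and then sets
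$$w_r^{k+1}=\begin{cases}\mathbb I[(1-\alpha)s_r(\mathbf T^k)>\lambda]&\text{(Lasso)},\\ \min\{1,(1-\alpha)s_r(\mathbf T^k)/\lambda\}&\text{(Ridge)}.\end{cases}$$
It stops when $\mathbf w^{k+1}=\mathbf w^k$. We leave aside the simplex modes of [1], whose updates take at most $d$ values.

An instance with $\alpha=0$ is **tie-free** if, in every iteration, all optimal plans have the same score vector. Its weights then do not depend on the solver. For $\alpha=0$ we may use unnormalized masses, since dividing the masses and $\lambda$ by the same number leaves the weights unchanged.

### 2.2 Why the Number of Features Matters

**Lemma 1 (Termination).** *With optimal transport updates, no weight vector repeats before the algorithm stops. In particular, Lasso takes at most $2^d$ iterations. For $\alpha=0$ and $d=1$, Ridge takes at most two.*

Indeed, $F^\star(\mathbf w)=\min_{\mathbf T}F(\mathbf T,\mathbf w)$ never increases along a run. If it stays constant in iteration $k$, then $\mathbf w^k$ minimizes $F(\mathbf T^k,\cdot)$. For Ridge this forces $\mathbf w^{k+1}=\mathbf w^k$, and for Lasso it forces $\mathbf w^{k+1}\le\mathbf w^k$ coordinatewise. For the last claim, either $w^1<1$ and the optimal score is unchanged, or $w^1=1$ and every plan has score at least $\lambda$.

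## 3 Programming the Weight Iteration

We pass from circuits to network flows, and then from flows to node features. All data are rational, and all constructions take polynomial time. Proofs are in Appendix A.

### 3.1 From Circuits to Flows

A **network** is an acyclic directed multigraph with supplies $\rho_v$ that admits a flow. A flow is a vector $\mathbf f\ge0$ whose outflow minus inflow at each vertex $v$ equals $\rho_v$. Give each arc an affine reward $\langle\mathbf p,\mathbf h_e\rangle-c_e$ in a parameter $\mathbf p\in\mathbb R^D$. The **value function** is
$$V(\mathbf p)=\max_{\mathbf f}\ \langle\mathbf p,\mathbf h(\mathbf f)\rangle-c(\mathbf f),\qquad \mathbf h(\mathbf f)=\sum_ef_e\mathbf h_e,\quad c(\mathbf f)=\sum_ef_ec_e.$$
For an optimal flow, $\mathbf h(\mathbf f)$ is a subgradient of $V$. It thus equals $\nabla V(\mathbf p)$ wherever the gradient exists. Value functions add under disjoint unions.

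A **max-circuit** is a sequence of gates $z_g(\mathbf p)$, each the maximum of two arguments. An argument of gate $g$ is either $\ell(\mathbf p)$ or $\pm z_j+\ell(\mathbf p)$, with $j<g$ and $\ell$ affine. Positive weights $\omega_g$ are **admissible** if each $\omega_g$ is at least the total weight of the later gates that depend on $g$, directly or indirectly. A **circuit function** is a linear function plus $\sum_g\omega_gz_g$, with admissible weights.

**Lemma 2 (Circuits).** *Every circuit function is the value function of a network of linear size.*

The use of geometrically decreasing quantities to evaluate a circuit by a flow goes back to [13]. Our basic circuit also resembles Yarotsky's approximation of the square [14]. Given $c_1,\dots,c_L$ with $c_i>\sum_{j>i}c_j$ for every $i$, define the **staircase** $Q$ by
$$t_1=p-c_1,\quad t_i=z_{i-1}-c_i,\quad z_i=|t_i|,\qquad Q(p)=\frac{2^L-1}{2}\,p+\sum_{i=1}^L2^{L-i-1}z_i.$$
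Each weight exceeds the sum of the later ones by $1/2$, so $Q$ is a circuit function.

**Lemma 3 (Staircase).** *The set $\mathcal K=\{c_1\pm c_2\pm\dots\pm c_i:1\le i\le L\}$ has $2^L-1$ elements. For $p\notin\mathcal K$, the derivative $Q'(p)$ is the number of elements of $\mathcal K$ below $p$.*

The **standard** staircase has $c_i=2^{L-i}$ and $\mathcal K=\{1,\dots,2^L-1\}$.

### 3.2 From Flows to Node Features

A **layout** of a network in $\mathbb Z^{d_0}$ is a graph $H$ on distinct lattice points, with axis-parallel edges and two properties:

- Its vertices are partitioned into trees $H_v$, one for each network vertex. Some edge joins $H_v$ to $H_{v'}$ whenever an arc joins $v$ to $v'$.
- If an edge has endpoint $z$ and midpoint $\mu$, every vertex $z'$ other than its endpoints satisfies
$$\|z'-\mu\|^2\ge2\|z-\mu\|^2.\tag{1}$$

**Lemma 4 (Layouts).** *A network with $N$ vertices and $E\ge1$ arcs has a layout in $\mathbb Z^3$ with $O(NE)$ points. The network of a staircase has a layout in $\mathbb Z^2$ with $O(L)$ points.*

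A disjoint union is laid out by placing its parts far apart. For arc labels $\boldsymbol\gamma_e\in\mathbb Q^d$, write $\boldsymbol\Gamma(\mathbf f)=\sum_ef_e\boldsymbol\gamma_e$.

**Lemma 5 (Realization).** *Take a network with $E$ arcs and a layout $H$ in $\mathbb Z^{d_0}$, where $d_0\in\{2,3\}$. Given $d\ge d_0$ and $G\ge1$, one can compute $\varepsilon\in(0,1]$ and $K>0$ with the following property.*

*For any labels with $\|\boldsymbol\gamma_e\|_1\le G$, any target $\boldsymbol\kappa^*\in[K,\infty)^d$ and any tolerance $\zeta>0$, one can construct two weighted clouds of $O(|H|+E)$ points in $\mathbb Q^d$, and a vector $\boldsymbol\kappa$ with $\|\boldsymbol\kappa-\boldsymbol\kappa^*\|_\infty\le\zeta$. For every $\mathbf u\in[3/4,1]^{d_0}\times[0,1]^{d-d_0}$, each plan minimizing $\langle\mathbf u,\mathbf s(\mathbf T)\rangle$ has positive scores and satisfies*
$$\mathbf s(\mathbf T)=\boldsymbol\kappa+\varepsilon\boldsymbol\Gamma(\mathbf f)$$
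*for some flow $\mathbf f$ minimizing $\langle\mathbf u,\boldsymbol\Gamma(\mathbf f)\rangle$.*

**Theorem 6 (Simulation).** *Let $d\in\{2,3\}$, and let $V:\mathbb R^{d-1}\to\mathbb R$ be the value function of a network with a layout in $\mathbb Z^d$. Given $\mathbf p^0$ and $\xi\in(0,1]$, consider the orbit*
$$\mathbf p^{k+1}=\nabla V(\mathbf p^k).$$
*Suppose that $V$ is affine on the open $\ell_\infty$-ball of radius $\xi$ about each $\mathbf p^k$, and that the orbit first reaches a fixed point $\mathbf p^\infty$ at index $k^*$.*

*Then one can construct a tie-free Ridge instance with $d$ features and $\alpha=0$, and a number $\Lambda>0$, such that the algorithm takes more than $k^*$ iterations and returns weights with*
$$\big|\Lambda(w_1-w_2)-(p^\infty_1-p^0_1)\big|\le\xi/2.$$
*The construction time is polynomial in the encoding lengths of the network, the layout, $\mathbf p^0$ and $\xi$.*

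**Summary.** Three features simulate the gradient map of any circuit function on the plane, along orbits that stay away from its kinks. Two features do the same for sums of staircases.

## 4 Worst-Case Properties of the Algorithm

Let **Ridge-Output**$(d)$ be the following problem. The input is a rational Ridge instance with $d$ features and $\alpha=0$, including $\lambda$, and a rational $\theta$. The question is whether the returned weights satisfy $w_1-w_2<\theta$. To define the run on all inputs, we take the lexicographically smallest optimal plan in each update. Proofs for this section are in Appendix B.

**Theorem 7 (Three features).** *For every $d\ge3$, Ridge-Output$(d)$ is PSPACE-complete. Hardness holds for $\theta=0$ and tie-free instances.*

The proof runs two staircases side by side. One advances in every iteration, while a Boolean circuit can make the other pause. The lag between them serves as the memory of a polynomial-space computation.

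**Theorem 8 (Two features).** *For Ridge with $d=2$ and $\alpha=0$:*

- *For every $L\ge1$, there is a tie-free instance with $O(L)$ nodes and encoding length polynomial in $L$ that takes more than $2^L$ iterations.*
- *Ridge-Output$(2)$ is NP-hard, even on tie-free instances, and belongs to $\mathrm P^{\mathrm{NP}}$.*

For Lasso, Lemma 1 is sharp up to a factor of eight.

**Theorem 9 (Lasso).** *For every $d\ge4$, there is a tie-free Lasso instance with $\alpha=0$, uniform masses on $n=m=O(d^2)$ nodes, and polynomial encoding length that takes $2^{d-3}$ iterations. The run visits every suppression pattern of the last $d-3$ features.*

Neither the structure term nor the calibration of $\lambda$ proposed in [1] removes these examples.

**Proposition 10 (Robustness).** *Consider any of the hard instances above.*

- *Fix a rational $\alpha\in[0,1)$. After rescaling the features and $\lambda$ by numbers of polynomial encoding length, the same weights are produced for all structure matrices with entries in $[0,1]$. This holds even if each transport update returns an arbitrary first-order stationary point.*
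- *Fix a suppression fraction in $(0,1)$. The instance can be chosen so that, after appending $O(d)$ features, the quantile rule of [1] selects its $\lambda$. The weights of the original features evolve as before.*

Finally, we return to the rate in [1], which concerns conditional gradient on the reduced Ridge objective $\Phi(\mathbf T)=\min_{\mathbf w}F(\mathbf T,\mathbf w)$. For $\alpha=0$ this objective is concave, and the rate improves to $O(1/t)$ [18]. It cannot be improved to a linear rate with a polynomial condition number.

**Corollary 11 (Convergence).** *Let $d=2$ and $\alpha=0$, and run conditional gradient on $\Phi$ from $\mathbf T^0$ with exact line search. There is no polynomial $P$ such that, on all instances of encoding length $\ell$ and for all $t$, the smallest Frank–Wolfe gap among the first $t$ iterates is at most $2^{P(\ell)}e^{-t/P(\ell)}$.*

## 5 Discussion and Conclusions

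Even when each transport update is a linear program, the difficulty of predicting the Ridge weights changes twice with the number of features. It is polynomial for one feature, NP-hard but in $\mathrm P^{\mathrm{NP}}$ for two, and PSPACE-complete from three on. An explanation of the short runs in [1] must therefore use properties of the data or a stopping tolerance.

**Limitations.** We treat only squared costs. The Ridge instances use exponentially varying masses and take exponentially small steps, so a numerical tolerance would end them early. The Lasso instance has uniform masses and changes a weight by one in every step until it stops. Our hardness results concern the fixed point reached from $\mathbf w=\mathbf 0$, and do not show that finding some other fixed point is hard. Ridge with uniform masses and a fixed number of features is not settled here.

## A Additional Details for Programming the Weight Iteration

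### A.1 Proof of Lemma 2: Circuits

Write each argument as $\sigma z_j+\ell$, using $j=0$ and $z_0=0$ for affine arguments. Create a vertex $o=0^+=0^-$ with supply zero. For each gate $g$, create vertices $g^-$ and $g^+$ with supplies $\omega_g/2$ and $-\omega_g/2$. For each argument $\sigma z_j+\ell$ of $g$, add the arcs
$$j^\sigma\to g^+,\qquad g^-\to j^{-\sigma},$$
both with reward $\ell(\mathbf p)$. The order $\dots,2^-,1^-,o,1^+,2^+,\dots$ is topological.

**Upper bound.** Fix $\mathbf p$ and give $g^\pm$ the potential $\pm z_g(\mathbf p)$. Along either arc above, the potential rises by $z_g-\sigma z_j\ge\ell$. Every flow therefore has reward at most $\sum_g\omega_gz_g$, with equality if it uses only arcs of maximizing arguments.

**Attainment.** Select a maximizing argument $(j(g),\sigma(g))$ for each gate. In decreasing order of $g$, define
$$y_g=\omega_g+\sum_{g':\,j(g')=g}\sigma(g')\,y_{g'}.$$
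The selections form a forest, so $y_g-\omega_g$ is a signed sum of weights of distinct gates that depend on $g$. Admissibility gives $y_g\ge0$.

Put flow $y_g/2$ on both arcs of the selected argument. The net inflow at $g^+$ is
$$\tfrac12\Big(y_g-\sum_{g':\,j(g')=g}\sigma(g')y_{g'}\Big)=\omega_g/2.$$
The net outflow at $g^-$ is the same, and $o$ is balanced. This is a flow attaining the bound. The linear term is supplied by one separate arc carrying a unit of flow. ∎

### A.2 Proof of Lemma 3: Staircase

We use induction, starting from $Q=0$ and $\mathcal K=\emptyset$ for $L=0$. Let $\tilde Q$ and $\tilde{\mathcal K}\subset(0,\infty)$ correspond to $c_2,\dots,c_L$. Then
$$Q(p)=\tfrac{2^L-1}{2}p+\tfrac12z_1+\tilde Q(z_1),\qquad\mathcal K=(c_1-\tilde{\mathcal K})\cup\{c_1\}\cup(c_1+\tilde{\mathcal K}).$$
Consequently,
$$Q'(p)=\begin{cases}2^{L-1}+\tilde Q'(z_1),&t_1>0,\\2^{L-1}-1-\tilde Q'(z_1),&t_1<0.\end{cases}\tag{2}$$
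In both cases this counts the elements of $\mathcal K$ below $p$. ∎

We will need three further facts about the standard staircase.

- **(S1)** $|t_i|\ge\operatorname{dist}(p,\mathbb Z)$, because $t_i\in\pm p+\mathbb Z$.
- **(S2)** By (2), $Q'(p)$ is computable in polynomial time from the signs of $t_1,\dots,t_L$.
- **(S3)** By the same induction, $z_L$ is the distance from $p$ to $\{c_1\pm\dots\pm c_L\}$. This set consists of the odd integers in $[1,2^L-1]$.

### A.3 Proof of Lemma 4: Layouts

**Three dimensions.** Number the vertices and the arcs. Let $H_v$ contain the path $\{(v,e,0):1\le e\le E\}$. For an arc $e$ from $v$ to $v'$, extend $H_v$ by unit steps from $(v,e,0)$ up to $(v,e,1)$ and across to $(v',e,1)$. The edge down to $(v',e,0)$ joins $H_v$ to $H_{v'}$. The trees are disjoint, and every unit lattice edge satisfies (1).

**Two dimensions.** Apart from the separate arc for the linear term, arcs of a staircase join $o$ to $1^\pm$, or join $\{i^+,i^-\}$ to $\{(i+1)^+,(i+1)^-\}$. With $j$ ranging over $-3,\dots,3$, use the paths
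$$H_o=\{(j,0)\},\qquad H_{i^\pm}=\begin{cases}\{2^i(\pm2,j)\},&i\text{ odd},\\ \{2^i(j,\pm2)\},&i\text{ even}.\end{cases}$$
Regard $H_o$ as level $0$. At both ends of each path of level $i<L$, add an edge to the point with $j=\pm4$. These two points lie on the two paths of level $i+1$, so all required adjacencies are present.

Edges of level $0$ are unit lattice edges. For an edge of level $i\ge1$, rescale by $2^{-i}$. By symmetry we may assume its midpoint is $(2,j+\frac12)$. We must show that all other vertices are at squared distance at least $1/2$.

- Vertices of level at least $i$ are lattice points, at squared distance at least $5/4$.
- Vertices of level $i-1$ have first coordinate at most $3/2$ and an integer second coordinate. Their squared distance is at least $1/4+1/4$.
- Vertices of lower levels have first coordinate at most $3/4$. ∎

### A.4 Proof of Lemma 5: Realization

*Step 1: Move the network onto the layout.* Replace each edge of each tree $H_v$ by two opposite arcs with label zero. Place the supply $\rho_v$ at one point of $H_v$, and place each original arc on an edge joining the corresponding trees. Give all arcs the capacity
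$$W=1+\sum_v\max\{\rho_v,0\}.$$
A feasible flow of this expanded graph restricts to a flow of the network. Conversely, a flow of the acyclic network decomposes into paths of total value $W-1$, each of which lifts to a simple path. The attainable vectors $\boldsymbol\Gamma(\mathbf f)$ are thus unchanged. From now on, $v$ and $e$ refer to the expanded graph.

*Step 2: Place the points.* According to $d_0$, let
$$\mathbf A=\begin{pmatrix}1&1\\1&-1\end{pmatrix}\quad\text{or}\quad\mathbf A=\begin{pmatrix}1&2&2\\2&1&-2\\2&-2&1\end{pmatrix}.$$
Each matrix multiplies squared lengths by a constant that is at least $2$, and has no zero entry. Put $\nu=1/(2d)$. For a vertex $v$ at the lattice point $z$, create a point of the first cloud,
$$x_v=\big(\mathbf Az,\ \nu(\mathbf Az)_1,\dots,\nu(\mathbf Az)_1\big)\in\mathbb Q^d.$$
Its mass is $\rho_v+W\operatorname{indeg}(v)$, which is nonnegative because a feasible flow exists. Points of mass zero may be discarded.

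Adjacent vertices differ by at least $\nu$ in every feature. For each arc $e=(v,v')$, create a point $y_e$ of the second cloud, with mass $W$ and coordinates
$$y_{er}=\frac{x_{vr}+x_{v'r}}2+\frac{\varepsilon\gamma_{er}}{2(x_{v'r}-x_{vr})}.$$
Then
$$(x_{vr}-y_{er})^2-(x_{v'r}-y_{er})^2=\varepsilon\gamma_{er}.\tag{3}$$

Call the pairs $(x_v,y_e)$ and $(x_{v'},y_e)$ *allowed*. As in the classical reduction of capacitated flow to transportation [15], plans supported on allowed pairs correspond exactly to feasible flows: $y_e$ receives $f_e$ from the tail and $W-f_e$ from the head. By (3), such a plan has scores $\boldsymbol\kappa^0+\varepsilon\boldsymbol\Gamma(\mathbf f)$, where
$$\kappa^0_r=W\sum_e(x_{\mathrm{head}(e),r}-y_{er})^2.$$

*Step 3: Separate allowed pairs from the others.* Fix $\mathbf u$ as in the statement. Subtract from column $e$ of the cost matrix the cost of $(x_{\mathrm{head}(e)},y_e)$, which does not change the optimal plans. By (3), allowed pairs now have reduced cost at most $\varepsilon G$ in absolute value.

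Since $d\nu^2\le1/4$, the $\mathbf u$-weighted squared length of the image of any vector $z$ lies between $\frac34\|\mathbf Az\|^2$ and $\frac54\|\mathbf Az\|^2$. Every edge has length at least one. At $\varepsilon=0$, condition (1) therefore gives all other pairs a reduced cost of at least
$$\left(\tfrac34\cdot2-\tfrac54\right)\cdot2\cdot\tfrac14=\tfrac18.$$

The point $y_e$ moves from the midpoint by at most $\varepsilon dG$ in $\ell_1$-norm. Let $\Delta$ be the $\ell_\infty$-diameter of the points $x_v$, and let $N_0$ be the total number of points plus two. Choose $\varepsilon$ so that
$$\varepsilon dG(2\Delta+1)\le\tfrac1{32},\qquad \varepsilon GN_0<\tfrac1{16}.$$
Each cost changes by at most $1/32$, so pairs that are not allowed keep a reduced cost of at least $1/16$. Let $K$ be $W(\Delta+1)^2$ times the number of arcs. Then $\kappa_r^0\le K$.

*Step 4: Adjust the constant term.* Add one further allowed pair $x_*,y_*$, each of mass one. Choose it so that $(x_{*r}-y_{*r})^2$ is positive and within $\zeta$ of $\kappa_r^*-\kappa_r^0$ for every $r$. Reduce the new column by the cost of this pair. Translate both points along the first axis until every pair involving exactly one of them has reduced cost at least $1/16$. One translation works for all $\mathbf u$, because $u_1\ge3/4$. Set $\kappa_r=\kappa_r^0+(x_{*r}-y_{*r})^2$.

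*Step 5: Exclude the other pairs.* Let $\mathbf T'$ be a plan on allowed pairs, and suppose an optimal plan $\mathbf T$ uses some other pair. Decompose $\mathbf T-\mathbf T'$ into sign-conforming alternating cycles, and take a cycle through that pair. Its negative entries lie on allowed pairs, and it has at most $N_0$ entries. Its reduced cost is thus at least $1/16-\varepsilon GN_0>0$. Subtracting a small multiple of it improves $\mathbf T$, a contradiction. ∎

### A.5 Proof of Theorem 6: Simulation

*Step 1: Choose the instance.* Compute a bound $M\ge1$ on $\|\mathbf p^0\|_\infty$ and on $\|\mathbf h(\mathbf f)\|_\infty$ over all flows. For $d=3$, let $\mathbf B$ have columns $\beta_1(1,-1,0)^\top$ and $\beta_2(1,1,-2)^\top$. For $d=2$, use the single column $\beta_1(1,-1)^\top$. Then $\mathbf B^\top\mathbf 1=0$ and $\mathbf B^\top\mathbf B$ is diagonal. Choose rational $\beta_i>0$ so that its diagonal entries are within $\xi/(8M)$ of one.

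We use the labels
$$\boldsymbol\gamma_e=\mathbf B\mathbf h_e+\frac{\varepsilon}{d\lambda}\big(c_e-\langle\mathbf p^0,\mathbf h_e\rangle\big)\mathbf 1.$$
A single bound $G$ is valid for all $\varepsilon\le1\le\lambda$, so Lemma 5 fixes $\varepsilon$ and $K$ before $\lambda$ is chosen. Take the target $\boldsymbol\kappa^*=K'\mathbf 1-\varepsilon\mathbf B\mathbf p^0$, with $K'$ large enough that its entries are at least $K$. Choose the tolerance so that
$$\|\mathbf B^\top(\boldsymbol\kappa-\boldsymbol\kappa^*)\|_\infty\le\varepsilon\xi/4.$$
All vectors $\boldsymbol\kappa+\varepsilon\boldsymbol\Gamma(\mathbf f)$ have $\ell_1$-norm at most some $S\ge1$ that does not depend on $\lambda$. Take any $\lambda\ge16MS/\xi$.

*Step 2: Follow the run.* We claim that for $k\ge1$,
$$\mathbf w^k=\frac{\boldsymbol\kappa+\varepsilon\boldsymbol\Gamma(\mathbf f)}{\lambda}\quad\text{for a flow with }\mathbf h(\mathbf f)=\mathbf p^k.\tag{4}$$
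Suppose that $k=0$ or that (4) holds. Then $\mathbf u=\mathbf 1-\mathbf w^k$ lies in $[3/4,1]^d$, and the mean $\bar u$ of its entries lies in $[1-S/\lambda,1]$. For every flow,
$$\langle\mathbf u,\boldsymbol\Gamma(\mathbf f)\rangle=\frac{\varepsilon\bar u}{\lambda}\big(c(\mathbf f)-\langle\tilde{\mathbf p},\mathbf h(\mathbf f)\rangle\big),\qquad\tilde{\mathbf p}=\mathbf p^0+\frac{\lambda\mathbf B^\top\mathbf w^k}{\varepsilon\bar u}.$$
By Lemma 5, the transport update therefore solves the network at the parameter $\tilde{\mathbf p}$.

For $k=0$ we have $\tilde{\mathbf p}=\mathbf p^0$. For $k\ge1$,
$$\frac\lambda\varepsilon\mathbf B^\top\mathbf w^k=\mathbf B^\top\mathbf B(\mathbf p^k-\mathbf p^0)+\frac1\varepsilon\mathbf B^\top(\boldsymbol\kappa-\boldsymbol\kappa^*).\tag{5}$$
This vector is within $\xi/2$ of $\mathbf p^k-\mathbf p^0$ and has norm at most $3M$. Dividing it by $\bar u$ changes it by at most $4MS/\lambda\le\xi/4$. Hence $\|\tilde{\mathbf p}-\mathbf p^k\|_\infty<\xi$.

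Since $V$ is affine on this ball, every optimal flow has
$$\mathbf h(\mathbf f)=\mathbf p^{k+1},\qquad c(\mathbf f)=\langle\mathbf p^k,\mathbf p^{k+1}\rangle-V(\mathbf p^k).$$
The scores are thus determined by $\mathbf p^k$, and they are smaller than $\lambda$. This proves (4) for $k+1$ and shows that the instance is tie-free.

*Step 3: Read the output.* The scores are positive, so $\mathbf w^1\ne\mathbf w^0$. For $k\ge1$, equation (5) shows that $\mathbf w^k$ determines $\mathbf p^k$. The algorithm therefore cannot stop at an index below $k^*$. It stops by index $k^*+1$, because $\mathbf p^k$ determines $\mathbf w^{k+1}$. The first coordinate of (5) gives the claimed estimate with $\Lambda=\lambda\beta_1/\varepsilon$. ∎

## B Additional Details for the Worst-Case Properties

### B.1 Proof of Theorem 7: Three Features

**Membership.** Each plan is a vertex of the transport polytope, so each iterate has polynomial encoding length and is computed from the previous one in polynomial time. There are finitely many vertices, so the run ends by Lemma 1. It can thus be followed in polynomial space.

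**Hardness.** It suffices to treat $d=3$, since identically zero features can be appended. We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete [17].

*Step 1: Evaluate the formula with a counter.* We construct integers $0\le Y<J$ and a polynomial-size Boolean circuit $\delta$ with the following property. The sequence
$$y_0=0,\qquad y_{j+1}=y_j+\delta(j,y_j),\qquad\delta(j,y)\in\{0,1\},$$
has $y_J>Y$ exactly when the formula is true. This step is in the spirit of formula evaluation by layered grid graphs [16].

Write the formula as $\mathsf Q_\ell v_\ell\cdots\mathsf Q_1v_1\,\phi$. Let $e_i=1$ if $\mathsf Q_i$ is universal and $e_i=0$ otherwise, and put $A_i=e_1+\dots+e_i$. For an assignment $\sigma$ of $v_{i+1},\dots,v_\ell$, let $\operatorname{val}(\sigma)\in\{0,1\}$ be the value of the remaining formula.

We define a list $\Pi_i(\sigma)$ of $(i+1)2^i$ instructions that adds $2^i(A_i+\operatorname{val}(\sigma))$ to any counter divisible by $2^i$. The list $\Pi_0(\sigma)$ is "add $\phi(\sigma)$". For $i\ge1$, the list consists of:

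1. the lists $\Pi_{i-1}(\sigma0)$ and $\Pi_{i-1}(\sigma1)$;
2. $2^{i-1}$ copies of "add $e_i$";
3. $2^{i-1}$ copies of "add $1$ unless $2^i$ divides the counter".

The counter is a multiple of $2^{i-1}$ after each sublist and after part 2, so part 3 rounds it up to a multiple of $2^i$. The total increase is
$$2^i\left(A_{i-1}+\left\lceil\frac{\operatorname{val}(\sigma0)+\operatorname{val}(\sigma1)+e_i}{2}\right\rceil\right)=2^i\big(A_i+\operatorname{val}(\sigma)\big).$$
The $j$th instruction of $\Pi_\ell$ is found in polynomial time by descending the recursion. This defines $\delta$, with $J=(\ell+1)2^\ell$ and $Y=2^\ell A_\ell$.

*Step 2: Build the gates.* Choose the least $L$ with $2^L\ge3J+4$. Take standard staircases on $p_1$ and $p_2$, with intermediate values $t_{r,i}$ and gates $z_{r,i}$. For nonintegral $p_r$, write
$$N_r=Q'(p_r)=\min\{\max\{\lfloor p_r\rfloor,0\},2^L-1\}.$$
Let $\chi(N_1,N_2)$ be true exactly when
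$$N_1=2j+1\text{ with }0\le j<J,\qquad 0\le N_2-N_1\le J,\qquad \delta(j,N_2-N_1)=1.$$

Let $\eta>0$ be the number fixed in Step 3, and put $\tau=\eta/2$. For each of the $2L$ values $t=t_{r,i}$, add two *first-layer* gates
$$g=\max(t,-\tau),\qquad g'=\max(-t,-\tau),$$
followed by the gate $\max(-g,-\tau)$. When $|t|>\tau$,
$$g+g'=z_{r,i}-\tau,\qquad\max(-g,-\tau)=-\tau\operatorname{sign}(t).\tag{6}$$

Encode true and false by $\tau$ and $-\tau$. Then $\max(-x,-x')$ is a NAND gate. By (S2), polynomially many such gates compute a value $\psi\in\{\pm\tau\}$ that encodes $\chi(N_1,N_2)$. The last auxiliary gate is $\max(z_{1,L}-\eta,\psi)$.

*Step 3: Assign the weights.* Give each first-layer gate the weight $\omega=1/(32L)$. Give the other auxiliary gates the weights $\omega/2,\omega/4,\dots$ in topological order, and define $2\eta$ to be the weight of the last one. This is not circular, because the number of gates does not depend on $\eta$. Note that $\eta\le1/128$.

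Lower the weight of every staircase gate by $\omega$, and that of $z_{1,L}$ by a further $2\eta$. The auxiliary gates have total weight at most $5/32$, and no staircase weight drops by more than $1/16$. Together these are less than the slack $1/2$ of the staircase weights. All weights are therefore admissible.

Finally, add the linear term $(1+\eta)p_1+\frac32p_2$, and an independent *trap* gate $\max(p_2-p_1-Y-1,0)$ of weight $\Omega=2^{L+1}$. Call the resulting circuit function $V$.

*Step 4: Compute the gradient.* Suppose both coordinates are at distance more than $\tau$ from $\mathbb Z$. By (S1) and (6), the Boolean gates are locally constant, and the first-layer gates compensate for the decrease of the staircase weights by $\omega$. Up to a locally constant term,
$$V(\mathbf p)=Q(p_1)+Q(p_2)+(1+\eta)p_1+\tfrac32p_2+2\eta\,(\psi+\eta-z_{1,L})_++\Omega\,(p_2-p_1-Y-1)_+.$$

Let $\mathcal P=(\mathbb Z\pm\eta)\times(\mathbb Z+\frac12)$ and $\xi=\eta/4$. The formula applies on the $\xi$-ball about any point of $\mathcal P$. The argument of the trap has constant sign on this ball. By (S3), the term $2\eta(\psi+\eta-z_{1,L})_+$ behaves there as follows.

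- If $\chi$ is false, it vanishes, since $z_{1,L}>3\eta/4>\psi+\eta$.
- If $\chi$ is true and the center has $p_1=N_1+1-\eta$, it vanishes, since $z_{1,L}>1-5\eta/4$.
- If $\chi$ is true and the center has $p_1=N_1+\eta$, it is affine with gradient $(-2\eta,0)$, since $z_{1,L}=p_1-N_1<5\eta/4<\psi+\eta$.

Call the last case a *pause*. We have shown that $V$ is affine on each such ball, and that for $\mathbf p\in\mathcal P$,
$$\nabla V(\mathbf p)=\big(N_1+1+\eta-2\eta\,\mathbb I[\text{pause}],\ N_2+\tfrac32\big)+\mathbb I[p_2-p_1>Y+1]\,(-\Omega,\Omega).\tag{7}$$
In particular, $\nabla V$ maps $\mathcal P$ into itself.

*Step 5: Follow the orbit.* Put
$$P(j,y)=\big(2j+1+\eta,\ 2j+y+\tfrac32\big),\qquad\mathbf p^0=P(0,0).$$
Ignore the trap for the moment, and let $0\le y\le j<J$. If $\delta(j,y)=0$, two steps of (7) lead from $P(j,y)$ to $P(j+1,y)$. If $\delta(j,y)=1$, the steps are
$$P(j,y)\mapsto\big(2j+2-\eta,\ 2j+y+\tfrac52\big)\mapsto\big(2j+2+\eta,\ 2j+y+\tfrac72\big)\mapsto P(j+1,y+1).$$
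No coordinate exceeds $3J+2<2^L$ during these steps. The orbit thus passes through $P(j,y_j)$ for $j=0,\dots,J$. Along the way, $p_2-p_1$ takes only values $y_j+\frac12\pm\eta$, and it equals $y_J+\frac12-\eta$ at the end.

If $y_J\le Y$, the trap is inactive throughout. After $P(J,y_J)$ there are no pauses. Both coordinates rise in unit steps until they saturate, and $p_2-p_1$ does not increase. The orbit ends at $(2^L+\eta,\,2^L+\frac12)$, so $p_1^\infty-p_1^0=2^L-1$.

If $y_J>Y$, the trap becomes active. The next point has $p_1<0$ and $p_2>2^L$, so the trap stays active. The point after that is the fixed point $(1+\eta-\Omega,\,2^L+\frac12+\Omega)$, so $p_1^\infty-p_1^0=-\Omega$.

Lemmas 2 and 4 and Theorem 6 now give a tie-free instance with three features that returns $w_1<w_2$ exactly when the formula is true. ∎

### B.2 Proof of Theorem 8: Two Features

**Long runs.** Take the standard staircase, $V(p)=Q(p)+\frac32p$, and $p^0=\xi=\frac12$. By Lemma 3, $p^k=k+\frac12$ for $0\le k\le2^L$, and the last of these points is fixed. Apply Theorem 6 with the planar layout of Lemma 4. By Lemma 5, the instance has $O(L)$ nodes.

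**NP-hardness.** Partition asks whether given positive integers $a_2,\dots,a_{L-1}$ have a signed sum equal to zero. It is NP-complete [17]. Choose integers $a_1=a_L$ larger than their total.

Each $j\in\{1,\dots,2^L-1\}$ has a unique representation $2^{L-1}\pm2^{L-2}\pm\dots\pm2^{L-i}$. Let $\Sigma_j=a_1\pm a_2\pm\dots\pm a_i$, with the same signs. Some $\Sigma_j$ vanishes exactly when the Partition instance is solvable.

Put $\xi=1/(8\sum_ia_i)$. Following [6], take two oppositely perturbed staircases $Q^\pm$, with $c_i=2^{L-i}\pm2\xi a_i$. Their kinks are the points $j\pm2\xi\Sigma_j$, each within $1/4$ of $j$. Using a disjoint union of networks, let
$$V(p)=\tfrac12Q^+(p)+\tfrac12Q^-(p)+(1-\xi)p,\qquad p^0=1-\xi.$$
For $1\le j<2^L$, Lemma 3 gives two cases.

- If $\Sigma_j=0$, then $j-\xi$ is a fixed point.
- Otherwise, exactly one of the two kinks near $j$ lies below $j-\xi$. The orbit continues $j-\xi\mapsto j+\frac12-\xi\mapsto j+1-\xi$.

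The point $2^L-\xi$ is also fixed, and all these points are at distance at least $\xi$ from every kink. Hence $p^\infty-p^0\le2^L-2$ if the instance is solvable, and $p^\infty-p^0=2^L-1$ if it is not. Apply Theorem 6 and set $\theta=(2^L-\frac32)/\Lambda$.

**Membership in $\mathrm P^{\mathrm{NP}}$.** Simulate two iterations. If the algorithm has not stopped, the proof of Lemma 1 gives $F^\star(\mathbf w^k)<F^\star(\mathbf w^1)\le\lambda=F^\star(\mathbf 1)$ for $k\ge2$. Thus $\mathbf u^k=\mathbf 1-\mathbf w^k$ is nonzero, and the next plan depends only on $t_k=u_1^k/(u_1^k+u_2^k)$.

For $t\in[0,1]$, let $\mathbf T(t)$ be the selected minimizer of $ts_1+(1-t)s_2$. Let $\mathbf 1-\mathbf u(t)$ be the resulting weights, and put $\Psi(t)=u_1(t)/(u_1(t)+u_2(t))$ wherever this is defined.

For $t<t'$, set $\boldsymbol\Delta=\mathbf s(\mathbf T(t'))-\mathbf s(\mathbf T(t))$. The affine function $x\mapsto x\Delta_1+(1-x)\Delta_2$ is nonnegative at $t$ and nonpositive at $t'$. Hence $\Delta_1\le0\le\Delta_2$, so $\Psi$ is nondecreasing on its domain.

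The sequence $t_{k+1}=\Psi(t_k)$ is therefore monotone and cannot pass a fixed point. It ends at the least fixed point $t^*\ge t_2$ if $t_3\ge t_2$, and at the greatest fixed point $t^*\le t_2$ otherwise. Every fixed point is computed from a vertex of the transport polytope, so it has polynomial encoding length and can be verified in polynomial time. Binary search with an NP oracle finds $t^*$, and the output is $\mathbf 1-\mathbf u(t^*)$. ∎

### B.3 Proof of Theorem 9: Lasso

*Step 1: Build a network for the Gray code.* Put $L=d-3$. For $0\le j<2^L$, let $j_0,\dots,j_L$ be the binary digits of $j$, least significant first, so that $j_L=0$. Define $\mathbf g(j)\in\{0,1\}^L$ by $g_r(j)=j_r\oplus j_{r+1}$ for $0\le r<L$. This map is a bijection. For $j\ge1$, the words $\mathbf g(j-1)$ and $\mathbf g(j)$ differ only at the position $r(j)$ of the lowest nonzero digit of $j$.

The network has vertices $(r,x,\varphi)$ with $0\le r\le L$ and $x,\varphi\in\{0,1\}$. A source of unit supply has zero-reward arcs to $(0,0,0)$ and $(0,1,0)$. The unit demand is at $(L,0,1)$. For $r<L$ and $x'\in\{0,1\}$, there is an arc
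$$(r,x,\varphi)\to(r+1,x',\varphi\vee x).$$
Its reward is $2^{r+1}x-\mu p_r$ if $x=x'$, and $2^{r+1}x-\mu(1-p_r)$ otherwise. Here $\mu=1$ if $(x,\varphi)=(1,0)$, and $\mu=2^{L+2}$ in all other cases.

The paths from supply to demand correspond to the integers $1\le j<2^L$. At $\mathbf p\in\{0,1\}^L$, path $j$ has reward
$$2j-|p_{r(j)}-g_{r(j)}(j)|-2^{L+2}\sum_{r\ne r(j)}|p_r-g_r(j)|.$$
At $\mathbf p=\mathbf g(k)$, path $k$ has reward $2k$ and path $k+1$ has reward $2k+1$, whenever they exist. All other paths have negative reward. The unique optimal flow is therefore the path $j=\min\{k+1,2^L-1\}$. For this flow, $h_r\ge1$ if $g_r(j)=1$, and $h_r\le-1$ otherwise.

*Step 2: Realize it.* Apply Lemma 5 with the three-dimensional layout and the labels
$$\boldsymbol\gamma_e=\big(c_e-\langle\mathbf 1,\mathbf h_e\rangle,\,0,\,0,\,\mathbf h_e\big).$$
Choose $\lambda>K+1+\max_{\mathbf f}|\Gamma_1(\mathbf f)|$, the target $(K,K,K,\lambda,\dots,\lambda)$, and the tolerance $\varepsilon/2$.

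For $\mathbf w=(0,0,0,\mathbf p)$ we have $\langle\mathbf 1-\mathbf w,\boldsymbol\gamma_e\rangle=c_e-\langle\mathbf p,\mathbf h_e\rangle$, so the transport update selects the optimal path. The first three scores stay below $\lambda$. Each remaining score exceeds $\lambda$ exactly when the corresponding $h_r$ is positive. Hence $\mathbf w^k=(0,0,0,\mathbf g(k))$ for $0\le k<2^L$, and the last of these vectors is fixed.

*Step 3: Make the masses uniform.* Here $W=2$ and the layout has $O(L^2)$ points. The masses in Appendix A.4 are thus integers with total $O(L^2)$. Replace each point by as many unit-mass copies as its mass. This does not change the attainable score vectors. ∎

### B.4 Proofs of Proposition 10 and Corollary 11

Normalize the masses. If $Z$ is a common denominator of the masses, every vertex of the transport polytope has entries in $Z^{-1}\mathbb Z$. In a tie-free run, every score vector is attained at a vertex. One can therefore compute an integer $Z'$ of polynomial encoding length such that all weighted pair costs along the run are multiples of $1/Z'$.

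**Structure term.** Multiply the features by an integer $\sigma$ with $(1-\alpha)\sigma^2>2(n+m)Z'$, and multiply $\lambda$ by $(1-\alpha)\sigma^2$. The weight update for a given plan is unchanged.

Suppose that a plan is not optimal for the feature cost at $\mathbf w^k$. Then it has a feasible alternating cycle, with at most $n+m$ entries $\pm1$, along which the original feature cost has slope at most $-1/Z'$. All partial derivatives of $\mathrm{GW}$ lie in $[0,2]$. The slope of the full objective along the cycle is thus at most
$$-(1-\alpha)\sigma^2/Z'+2(n+m)<0.$$
So every stationary point is optimal for the feature cost. By tie-freeness and induction, the weights are unchanged.

**Quantile rule.** This rule sets $\lambda$ to $1-\alpha$ times a fixed interior quantile of the initial scores. In our constructions, $\lambda$ may be any sufficiently large rational, and the masses do not depend on it. We may therefore assume that the normalized $\lambda$ is the square of a rational.

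Append features equal to $0$ on the first cloud and to $\sqrt\lambda$ on the second. They have score $\lambda$ under every plan, so they do not affect the transport updates. A sufficiently large constant multiple of $d$ such features makes the quantile equal to $\lambda$. The rescaling above can then be applied. ∎

**Convergence.** The gradient of $\Phi$ at $\mathbf T^k$ is the cost matrix for $\mathbf w^{k+1}$, so the linear subproblem of conditional gradient is the transport update. Since $\Phi$ is concave, exact line search takes a unit step whenever the gap is positive. The two algorithms thus produce the same scores, and the gap at $\mathbf T^k$ is
$$\big\langle\mathbf 1-\mathbf w^{k+1},\ \mathbf s(\mathbf T^k)-\mathbf s(\mathbf T^{k+1})\big\rangle.$$
On a tie-free instance, a zero gap implies $\mathbf w^{k+2}=\mathbf w^{k+1}$. On the long run of Theorem 8, the gap is therefore positive for all $k<2^L-1$. It is a multiple of $1/(ZZ')$, and hence at least $2^{-\mathrm{poly}(L)}$. Taking $t=2^L-1$ with $L$ large contradicts any bound of the stated form. ∎
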